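# Adaptive Safety under Disturbances: The Exact Margin Exponent for Inputs in a Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that does not know how its bounded inputs act on a control barrier function must give up part of the barrier value to find out. This paper studies the least margin needed when the barrier is read with error $\varepsilon$ and its derivative carries a disturbance bounded by $\bar w>0$. The barrier has relative degree one. The unknown map from input to barrier rate is either constant, or Lipschitz in time with $\varepsilon$ sufficiently small. For any compact model class, one quantity, the falsification number, bounds the least margin from both sides, up to the logarithm of a covering number, tolerance-dependent constants and a small shift of $\bar w$. A safety-triggered identifier attains the upper bound, and the lower bound holds for every sampled-data controller. The growth rate of this number is then computed for control-affine plants with $m$ inputs in the unit ball. For a fixed drift $a\le0$ and an input gain of fixed norm $\beta>|a|+\bar w$ and unknown direction, the least margin is
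$$\varepsilon\left(1+\frac{\bar w^2}{\beta^2-(|a|+\bar w)^2}\right)^{m/2+o(m)}\quad\text{as } m\to\infty .$$

## 1. Introduction

Control Barrier Functions (CBFs) turn a state constraint into an inequality on the input (Ames et al., 2017). Adaptive CBFs allow this inequality to contain unknown parameters, at the cost of a margin computed from prior bounds (Taylor and Ames, 2020; Lopez et al., 2021).

Shen et al. (2024) avoid such bounds. They run the Batch Least-Squares Identifier of Karafyllis and Krstic (2018) whenever the barrier falls to an alarm level, so that each loss of barrier value is exchanged for information. At most as many updates occur as there are parameters, and an arbitrarily small initial margin suffices. Their argument uses an exact model structure, exact measurements, a known input matrix and unconstrained inputs. This paper asks what the exchange costs without these four properties.

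Several designs treat unknown input matrices. Lanza et al. (2025) require a positive definite input gain. Mesbah and Verginis (2026) learn a differential inclusion and rely on an input once the sign of its effect is determined. Ho et al. (2021) bound the number of mistakes under large uncertainty by competitive ratios or packing numbers. These results are sufficient conditions.

On the side of necessity, Chen and Hazan (2021) prove that the regret of black-box linear control is exponential in the state dimension. Saligrama (2026) derives regret bounds from the information that a safe controller can collect. Ho (2026) finds the exact minimax peak of a scalar discrete-time plant with one unknown pole and leaves higher dimensions open. None of these works determines the barrier margin that adaptation requires.

The contributions are as follows. They concern barriers of relative degree one and worst-case bounded errors. The upper bounds require the unknown barrier rate to be constant, or Lipschitz in time with a sufficiently accurate sensor.

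- A *falsification number* is attached to any compact model class, with no assumption on its parametrization. It bounds the margin of a safety-triggered identifier from above (Theorem 1) and the margin of every controller from below (Theorem 2). The two bounds are compared in (13).
- For control-affine plants with inputs in a Euclidean ball and unknown input direction, the exact exponential rate of the least margin in the number of inputs $m$ is found (Theorem 3). Against an adverse drift, it is strictly smaller than the rate of exhaustive search. The proof of the upper bound uses stochastic localization.
- If only bounds on the affine rate are known, and the best input gives a rate of at least $\eta$, the margin is $\varepsilon(1-\bar w^2/\eta^2)^{-m/2+o(m)}$ for fixed $\bar w\in(0,\eta)$. It is polynomial in $m$ exactly when $\bar w=O(\eta\sqrt{\ln m/m})$ (Corollary 1).

Section 2 formulates the problem and Section 3 constructs the controller. Section 4 contains the results and their proofs. Examples and conclusions follow in Sections 5 and 6.

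**Notations.** $|\cdot|$ is the Euclidean norm, $|\cdot|_F$ the Frobenius norm, and $\|\psi\|=\max_{u\in U}|\psi(u)|$. Further, $x_+=\max\{x,0\}$, and $\operatorname{sat}_s$ is the projection of $\mathbb R$ onto $[-s,s]$. The probability that a uniform unit vector in $\mathbb R^m$ has first coordinate greater than $t$ is $\sigma_m(t)$.

## 2. Preliminaries and Problem Formulation

Consider the plant
$$\dot x=F(x,u)+d(t),\qquad u\in U, \tag{1}$$
where $U\subset\mathbb R^m$ is compact, $F$ is unknown and $d$ is a disturbance. The safe set is $\mathcal C=\{x:h(x)\ge0\}$, with $h$ continuously differentiable.

### 2.1 Preliminaries

Along a solution,
$$\frac{d}{dt}h(x(t))=\psi_t(u(t))+w(t), \tag{2}$$
where $\psi_t(u)=\nabla h(x(t))^TF(x(t),u)$ and $w=\nabla h^Td$. The function $\psi_t$ is called the *barrier rate*. It is affine in $u$ if the plant is control-affine.

Prior knowledge is described by a compact set $\Psi$ of continuous functions on $U$. Put
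$$R=\max_{\psi\in\Psi}\|\psi\|,\qquad \eta=\min_{\psi\in\Psi}\max_{u\in U}\psi(u).$$

The following estimate of spherical caps will be used (Brieden et al., 2001). For $\sqrt{2/m}\le t<1$,
$$\frac{(1-t^2)^{(m-1)/2}}{6\sqrt m}\le\sigma_m(t)\le(1-t^2)^{(m-1)/2}. \tag{3}$$

### 2.2 Problem Formulation

A *controller* takes readings $z_i$ of the barrier at instants $t_i$ of its own choice, with no finite accumulation point. From past readings it generates a measurable input with values in $U$. Its sampling rate, memory and computation are not limited. Let $H>0$.

**Assumption 1.** $|z_i-h(x(t_i))|\le\varepsilon$ and $|w(t)|\le\bar w$, where $\varepsilon>0$ and $0<\bar w<\eta$.

**Assumption 2.** Along the solution, $\|\psi_t\|\le R$ and $\|\psi_t-\psi_{t'}\|\le L|t-t'|$. Moreover, $\psi_t\in\Psi$ whenever $0\le h(x(t))\le H$.

**Remark 1.** The inequality $\bar w<\eta$ says that each model has an input that raises the barrier against every disturbance. Different models may need different inputs. A finite $L$ exists if $F$, $\nabla h$ and $d$ are bounded and $F$, $\nabla h$ are uniformly Lipschitz in $x$.

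**Definition 1.** The margin $H$ is *sufficient* if one controller keeps $x(t)\in\mathcal C$ for all plants, disturbances and readings satisfying Assumptions 1–2 and $h(x(0))\ge H$. The infimum of the sufficient margins is $H^*(\varepsilon)$. For fixed $\Psi$, $\bar w$ and $L$, the *margin gain* is
$$\Gamma=\limsup_{\varepsilon\to0}H^*(\varepsilon)/\varepsilon. \tag{4}$$

The problem is to determine $\Gamma$.

## 3. Adaptive Safety Controller Design

### 3.1 Falsification Number

An input under which the barrier rises can be kept, whether or not the model is right. An input under which it falls produces a slope $r\le0$, and this slope rules out the models that are too far from it. The next definition measures the fraction of models that is certain to be ruled out.

**Definition 2.** For $s>0$, the *falsification number* $N(s)$ of $\Psi$ is given by
$$\frac1{N(s)}=\inf_{\pi}\ \max_{u\in U}\ \min_{r\le0}\ \pi\{\psi:|\psi(u)-r|>s\}, \tag{5}$$
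where $\pi$ ranges over the finitely supported probability measures on $\Psi$.

Two elementary facts are needed. First, suppose that a finite set $U_0\subset U$ contains, for each $\psi\in\Psi$, an input with $\psi(u)>s$. For any $\pi$, one of these inputs serves a set of measure at least $1/\#U_0$, so
$$N(s)\le\#U_0. \tag{6}$$
By compactness such a set exists for every $s<\eta$.

Second, fix $\pi$ and $u$. Raising $r$ uncovers no model until $r-s$ passes the lowest covered value $\psi(u)$. The minimum in (5) is therefore attained at $0$ or at one of the finitely many points $\psi(u)+s$. Choosing the first minimizer in a fixed order gives a Borel function of $u$. Hence for every $\gamma>1/N(s)$ there are a finitely supported $\pi$ and a Borel function $r:U\to[-R,0]$ with
$$\pi\{\psi:|\psi(u)-r(u)|>s\}\le\gamma\qquad\text{for all }u\in U. \tag{7}$$

### 3.2 Safety-Triggered Identifier

Choose a tolerance $\delta>0$ with $s=\bar w+4\delta<\eta$. Let $\Psi_\delta\subset\Psi$ be a smallest $\delta$-net of $\Psi$, and let $M(\delta)$ be its cardinality. The controller samples at $t_i=i\tau$ with $\tau=2\varepsilon/\delta$. It keeps a list $\mathcal S$ of models, initially $\Psi_\delta$.

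If $z_i\ge H-\varepsilon$, step $i$ is *nominal*, and any input may be applied in pursuit of the control objective. Otherwise step $i$ is a *safety step*, and the input held on $[t_i,t_{i+1})$ is
$$u_i\in\arg\max_{u\in U}\ \min_{r\le0}\ \#\{\psi\in\mathcal S:|\psi(u)-r|>s\}. \tag{8}$$
At the end of a safety step, an update is triggered if
$$v_i:=\frac{z_{i+1}-z_i}{\tau}<\delta. \tag{9}$$
The update is
$$\mathcal S\leftarrow\{\psi\in\mathcal S:|\psi(u_i)-\min\{v_i,0\}|\le s\}. \tag{10}$$
If the list becomes empty, it is reset to $\Psi_\delta$. The safety steps from one initialization of the list to the next form a *round*.

**Remark 2.** Discarding candidates that contradict data is the principle of unfalsified control (Safonov and Tsao, 1997). Rule (8) is a greedy halving rule. Definition 2 is modelled on the quantities that describe query complexity in learning theory up to a logarithm (Hegedűs, 1995; Feldman, 2017). The restriction $r\le0$ adapts them to safety, where a rising barrier costs nothing.

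## 4. Margin Analysis

Put
$$K=\lfloor N(\bar w+4\delta)\ln M(\delta)\rfloor+1,\qquad \Delta=4R\varepsilon/\delta. \tag{11}$$

**Lemma 1.** *Under Assumptions 1–2, and as long as the state has remained in $\mathcal C$, each round contains at most $K$ updates. If a round begins with step $j$ and its list is emptied at the end of step $i$, then $L(t_{i+1}-t_j)>\delta$.*

**Proof.** Apply (5) to the uniform measure on $\mathcal S$. By (8), each update removes at least the fraction $1/N(s)$ of the list. After $K$ updates, at most $M(\delta)e^{-K/N(s)}<1$ models would remain.

At step $j$ we have $h(x(t_j))\le z_j+\varepsilon<H$. Thus $\psi_{t_j}\in\Psi$, and some $\hat\psi\in\Psi_\delta$ is within $\delta$ of it. Let $l\ge j$ be a safety step with $L(t_{l+1}-t_j)\le\delta$. By (2),
$$|v_l-\hat\psi(u_l)|\le\bar w+\frac{2\varepsilon}{\tau}+L(t_{l+1}-t_j)+\delta\le\bar w+3\delta.$$
If (9) holds, $\min\{v_l,0\}$ differs from $v_l$ by less than $\delta$. Hence $\hat\psi$ survives (10), and the list cannot be emptied at such a step. ∎

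**Theorem 1.** *Let Assumptions 1–2 hold and let $\bar w+4\delta<\eta$. Suppose that*
$$h(x(0))\ge H\ge2(K+1)\Delta,\qquad LK\Delta\le\delta^2.$$
*Then the controller (8)–(10) keeps $h(x(t))>0$ along the solution. If $L=0$, it makes fewer than $K$ updates in total.*

**Proof.** Since $\bar w+4\delta<R$, we have $(R+\bar w)\tau+4\varepsilon\le\Delta$. As $\delta\tau=2\varepsilon$, every step satisfies
$$z_{l+1}-z_l\ge-(R+\bar w)\tau-2\varepsilon\ge\delta\tau-\Delta. \tag{12}$$
A safety step without an update satisfies $z_{l+1}-z_l\ge\delta\tau$.

Assume inductively that $h>0$ on $[0,t_i]$. We show that $z_i\ge\Delta$. This is clear if step $i$ is nominal, as step $0$ is.

Otherwise, let $j-1$ be the last nominal step before $i$. By (12), $z_j\ge H-\Delta$. Divide the steps $j,\dots,i-1$ into blocks according to their rounds. By Lemma 1, a block of duration $T$ changes $z$ by at least $\delta T-K\Delta$.

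Every block except the first and the last is a whole round. For such a block $LT>\delta$, so $\delta T\ge K\Delta$ and its contribution is nonnegative. Therefore
$$z_i\ge H-\Delta-2K\Delta\ge\Delta.$$

On $[t_i,t_{i+1}]$ it follows that $h(x(t))\ge z_i-\varepsilon-(R+\bar w)\tau>0$, which completes the induction. If $L=0$, Lemma 1 shows that the list is never emptied, so fewer than $K$ updates occur. ∎

The condition $LK\Delta\le\delta^2$ holds for all sufficiently small $\varepsilon$. The next theorem shows that no controller avoids the factor $N$.

**Theorem 2.** *Let $0<\delta<\bar w$ and*
$$0<H<\Big(\frac{\delta}{4R}N(\bar w-\delta)-1\Big)\varepsilon .$$
*For every controller there are $\psi\in\Psi$, a disturbance and readings satisfying Assumption 1 such that the scalar plant*
$$\dot x=\psi(u)+w,\qquad h(x)=x,\qquad x(0)=H$$
*leaves $\mathcal C$. The disturbance can be taken to be a static function of the input. A randomized controller fails for some such plant with probability at least $1/2$.*

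**Proof.** Put $s=\bar w-\delta$. Choose $\gamma>1/N(s)$ such that $T=\varepsilon/(4R\gamma)$ satisfies $H<\delta T-\varepsilon$. Take $\pi$ and $r$ from (7). To the model $\psi$ assign the disturbance
$$w=-\delta-\operatorname{sat}_s(\psi(u)-r(u)),$$
which satisfies $|w|\le\bar w$.

Run the controller on the fictitious system
$$\dot\zeta=r(u)-\delta,\qquad \zeta(0)=H,\qquad z_i=\zeta(t_i).$$
The resulting input does not depend on $\psi$. When the same input drives the plant with model $\psi$,
$$\dot x-\dot\zeta=\psi(u)-r(u)-\operatorname{sat}_s(\psi(u)-r(u)).$$
The right-hand side is at most $2R$ in magnitude and vanishes when $|\psi(u)-r(u)|\le s$. By (7),
$$\mathbb E_\pi\int_0^T|\dot x-\dot\zeta|\,dt\le2R\gamma T=\varepsilon/2.$$
With $\pi$-probability at least $1/2$, therefore, $|x-\zeta|\le\varepsilon$ on $[0,T]$.

Let the actual sensor report the point of $[x(t_i)-\varepsilon,x(t_i)+\varepsilon]$ nearest to $\zeta(t_i)$. For the models just found, the actual and fictitious runs have the same readings and inputs up to time $T$. Hence
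$$x(T)\le\zeta(T)+\varepsilon\le H-\delta T+\varepsilon<0.$$
For a randomized controller, apply this argument to each value of its seed and average. ∎

For $0<\delta<\min\{\bar w,(\eta-\bar w)/4\}$, Theorems 1 and 2 give
$$\frac{\delta}{4R}N(\bar w-\delta)-1\ \le\ \Gamma\ \le\ \frac{8R}{\delta}\Big(N(\bar w+4\delta)\ln M(\delta)+2\Big). \tag{13}$$
If $L=0$, both bounds hold for $H^*(\varepsilon)/\varepsilon$ at every $\varepsilon>0$.

**Remark 3.** Hiding a linear response inside a bounded error is known to make misspecified bandits exponentially hard (Du et al., 2020; Lattimore et al., 2020). Theorem 2 uses the same masking idea. When $r=0$, its plant is an integrator with a dead zone and a small constant load.

We now turn to control-affine plants. Let $U$ be the unit ball of $\mathbb R^m$. Let $\mathcal K\subset\mathbb R\times[0,\infty)$ be a compact set independent of $m$, and put
$$\Psi_m=\{u\mapsto a+b^Tu:\ (a,|b|)\in\mathcal K\}. \tag{14}$$
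Thus $\mathcal K$ records what is known about the drift and the size of the input gain, while the direction of $b$ is unknown. Here $\eta=\min_{\mathcal K}(a+\beta)$ and $R=\max_{\mathcal K}(|a|+\beta)$.

For $0<s<\eta$ and $(a,\beta)\in\mathcal K$, define
$$D=(s-a)_+,\qquad q=\min\{s,D\},\qquad \mathcal E(a,\beta,s)=\frac12\ln\Big(1+\frac{q^2}{\beta^2-D^2}\Big), \tag{15}$$
with $\mathcal E=0$ when $D=0$. If $D>0$ then $\beta>D$, and $\mathcal E$ is continuous.

An input can falsify models in two ways: it can point close to their gains, or it can spread their responses over more than the disturbance can hide. The following lemma limits how well a distribution of models can resist both.

**Lemma 2.** *Fix $R,s,\rho>0$. For infinitely many $m$, let $\pi_m$ be a finitely supported probability measure on functions $\psi(u)=a+b^Tu$ on $\mathbb R^m$. Assume that on its support $|b|\le R$ and $|b|^2$ lies in an interval of length $1/m$. Let $r_m$ be a Borel function with $|r_m|\le R$. Suppose that, for every unit vector $u$, the conditions*
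$$|\psi(u)-r_m(u)|\le s,\qquad \min_{c\ge0}|b-cu|\ge\rho \tag{16}$$
*both hold with $\pi_m$-probability at least $1-\gamma_m$. Then*
$$\limsup_{m\to\infty}\frac1m\ln\frac1{\gamma_m}\le\frac12\ln\Big(1+\frac{s^2}{\rho^2}\Big).$$

**Proof.** Suppose not. Then there are $E>\frac12\ln(1+s^2/\rho^2)$ and $\alpha>0$ such that $\gamma_m\le e^{-(E+2\alpha)m}$ along a subsequence. Fix $\kappa\in(0,R]$ so small that
$$(\rho-2\kappa)\sqrt{e^{2E}-1}>s. \tag{17}$$
Put $T=2Em$, and drop the index $m$ from $\pi$ and $r$.

*Step 1: a random reweighting of the models.* Let $B_t$ be a standard Brownian motion in $\mathbb R^m$ with filtration $\mathcal F_t$. Define probability measures $\nu_t$ on the support of $\pi$ by
$$d\nu_t(\psi)=\nu_t(\psi)\,k_t\,(b-\mu_t)^TdB_t,\qquad\nu_0=\pi.$$
Here $\mu_t$ and $\Sigma_t$ are the mean and covariance of $b$ under $\nu_t$, and
$$V_t=\operatorname{tr}\Sigma_t,\qquad k_t=(V_t+\kappa^2)^{-1/2}.$$
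This is a finite system with smooth coefficients on the simplex. Each $\nu_t(\psi)/\pi(\psi)$ is an exponential martingale with bounded integrand. Itô's formula gives
$$d\mu_t=k_t\Sigma_t\,dB_t,\qquad dV_t=-k_t^2|\Sigma_t|_F^2\,dt+d(\text{martingale}). \tag{18}$$

Given $\mathcal F_T$, draw $\psi$ from $\nu_T$. Its conditional law given $\mathcal F_t$ is then $\nu_t$. Conditionally on $\psi$, the law of the path has density $\nu_T(\psi)/\pi(\psi)$ with respect to Wiener measure. By Girsanov's theorem, $dW_t=dB_t-k_t(b-\mu_t)dt$ defines a Brownian motion under this conditional law, and
$$\ell:=\ln\frac{\nu_T(\psi)}{\pi(\psi)}=\int_0^Tk_t(b-\mu_t)^TdW_t+\frac12\int_0^Tk_t^2|b-\mu_t|^2dt. \tag{19}$$

*Step 2: the reweighting does not reach the exceptional models.* The first integral in (19) has second moment $\mathbb E\int_0^Tk_t^2V_t\,dt\le T$. For the second integral, write
$$|b-\mu_t|^2-V_t=\Big(|b|^2-\int|b|^2d\nu_t\Big)-2\mu_t^T(b-\mu_t).$$
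Given $\mathcal F_t$, the mean absolute value of this expression is at most $1/m+2R|\Sigma_t|_F^{1/2}$.

By (18), $V_0\le R^2$ and $k_t^2\ge1/(2R^2)$, we have $\mathbb E\int_0^T|\Sigma_t|_F^2dt\le2R^4$. Hölder's inequality yields
$$\mathbb E\int_0^T|\Sigma_t|_F^{1/2}dt\le(2R^4)^{1/4}T^{3/4}.$$
Since $k_t^2V_t\le1$ and $k_t^2\le\kappa^{-2}$, it follows that $\mathbb E(\ell-Em)_+=O(m^{3/4})$.

On the event $\ell\le(E+\alpha)m$, the weight $\nu_T(\psi)$ is at most $e^{(E+\alpha)m}\pi(\psi)$. Hence, for every $\mathcal F_T$-measurable unit vector $u$,
$$\mathbb P\{\text{(16) fails}\}\le\mathbb P\{\ell>(E+\alpha)m\}+e^{(E+\alpha)m}\gamma_m=o(1). \tag{20}$$

*Step 3: the variance stays large.* Apply (20) to $u=\mu_T/|\mu_T|$, taking a fixed unit vector if $\mu_T=0$. The second condition in (16) gives
$$\mathbb E\sqrt{V_T}\ge\mathbb E|b-\mu_T|\ge\rho-o(1).$$

Let $Y_t=\sqrt{V_t+\kappa^2}$ and $X_t=Y_t-2\kappa$. Use (18), the inequality $|\Sigma_t|_F^2\ge V_t^2/m$ and the concavity of the square root. The drift of $X_t$ is at most
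$$-\frac{V_t^2}{2mY_t^3}\le-\frac{Y_t^2-2\kappa^2}{2mY_t}\le-\frac{X_t}{2m}.$$
So $e^{t/(2m)}\mathbb EX_t$ is nonincreasing. With $f(t)=e^{(T-t)/(2m)}$, we obtain
$$\mathbb EX_t\ge f(t)\,\mathbb EX_T\ge f(t)\,(\rho-2\kappa-o(1)). \tag{21}$$

*Step 4: large variance spreads the responses.* The vector $Z=\int_0^Tf(t)\,dB_t$ is centered Gaussian with covariance $J$ times the identity, where
$$J=\int_0^Tf(t)^2dt=m(e^{2E}-1).$$
Note that $k_tV_t=Y_t-\kappa^2/Y_t\ge X_t$. By (18), the Itô isometry and (21),
$$\mathbb E\,b^TZ=\mathbb E\,\mu_T^TZ=\int_0^Tf(t)\,\mathbb E[k_tV_t]\,dt\ge J(\rho-2\kappa-o(1)). \tag{22}$$

Now put $u=Z/|Z|$ and apply (20) to $u$ and to $-u$. With probability $1-o(1)$,
$$2b^Tu-r(u)+r(-u)=[\psi(u)-r(u)]-[\psi(-u)-r(-u)]\le2s.$$
The left-hand side is always at most $4R$. Multiply by $|Z|$ and take expectations. The terms containing $r$ cancel, because $Z$ and $-Z$ have the same law. Since $\mathbb E|Z|^2=mJ$, the Cauchy–Schwarz inequality gives
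$$\mathbb E\,b^TZ\le(s+o(1))\sqrt{mJ}.$$
Together with (22), this implies $(\rho-2\kappa)\sqrt{e^{2E}-1}\le s$, contrary to (17). ∎

**Remark 4.** The process $\nu_t$ is the stochastic localization of Eldan (2013). Comparing its covariance with a Gaussian width follows Eldan (2018), and related information-constrained inequalities appear in Bai et al. (2023). Here the gain $k_t$ keeps the log-likelihood below $Em+o(m)$, and the weight $f$ produces the sharp constant.

**Theorem 3.** *Let $U$ be the unit ball of $\mathbb R^m$, and let $\Gamma_m$ be the margin gain of the class (14). For fixed $\mathcal K$, $L\ge0$ and $0<\bar w<\eta$,*
$$\lim_{m\to\infty}\frac1m\ln(1+\Gamma_m)=\max_{(a,\beta)\in\mathcal K}\mathcal E(a,\beta,\bar w).$$

**Proof.** The class $\Psi_m$ lies in a ball of radius $R$ in a normed space of dimension $m+1$. Thus $M(\delta)\le(1+2R/\delta)^{m+1}$. By (13) and the continuity of $\mathcal E$, it suffices to prove, for each $s\in(0,\eta)$, that
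$$\lim_{m\to\infty}\frac1m\ln N_m(s)=\max_{\mathcal K}\mathcal E(a,\beta,s). \tag{23}$$
The theorem then follows by letting $m\to\infty$ and afterwards $\delta\to0$.

(i) *Lower bound in (23).* Since $N_m\ge1$, only points $(a,\beta)\in\mathcal K$ with $D>0$ matter. Fix one, and choose $c\in\mathbb R^m$ and $\lambda>0$ with
$$|c|^2=D^2-q^2,\qquad \lambda^2=\beta^2-D^2+q^2.$$
Let $\xi$ be uniform on the sphere of radius $\lambda$ in a hyperplane orthogonal to $c$. Then $b=c+\xi$ has norm $\beta$.

For $u\in U$, let $u_\perp$ be its projection onto that hyperplane, and set
$$r(u)=a+c^Tu+q|u_\perp|-s.$$
By Cauchy–Schwarz, $r(u)\le a+D-s=0$. If $|\xi^Tu_\perp|\le q|u_\perp|$, then
$$\psi(u)-r(u)=\xi^Tu_\perp-q|u_\perp|+s\in[-s,s],$$
because $q\le s$. The exceptional probability is at most $2\sigma_{m-1}(q/\lambda)$.

Empirical measures converge uniformly over half-spaces (Vapnik and Chervonenkis, 1971). Hence some finitely supported measure has exceptional probability at most $3\sigma_{m-1}(q/\lambda)$ for all $u$, and
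$$N_m(s)\ge\frac1{3\sigma_{m-1}(q/\lambda)}. \tag{24}$$
By (3), the exponential rate of the right-hand side is $-\frac12\ln(1-q^2/\lambda^2)=\mathcal E(a,\beta,s)$.

(ii) *Upper bound in (23).* Take $\pi$ and $r$ from (7) with $\gamma=2/N_m(s)$. Partition $\Psi_m$ into $O(m^2)$ cells on which $a$ and $|b|^2$ each vary by at most $1/m$. Condition $\pi$ on its heaviest cell. The resulting measure $\pi_m$ satisfies (7) with
$$\gamma_m=O(m^2)/N_m(s).$$
Pass to a subsequence on which $m^{-1}\ln N_m(s)$ tends to its upper limit and the values $(a,|b|)$ in these cells tend to a point $(a_0,\beta_0)\in\mathcal K$. Put $D=(s-a_0)_+$. Since $r\le0$,
$$\pi_m\{a+b^Tu>s\}\le\gamma_m\qquad\text{for all }u\in U. \tag{25}$$

**Case 1:** $a_0>s$. Taking $u=0$ in (25) gives $\gamma_m\ge1$ for large $m$. Thus $N_m(s)=O(m^2)$.

**Case 2:** $0\le a_0\le s$. Averaging (25) over unit vectors gives $\gamma_m\ge\sigma_m(D/\beta_0+o(1))$. By (3), the rate of $N_m(s)$ is at most $-\frac12\ln(1-D^2/\beta_0^2)$. This equals $\mathcal E(a_0,\beta_0,s)$, since $q=D$.

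**Case 3:** $a_0<0$. For a unit vector $u$, the inequality $|\psi(u)-r(u)|\le s$ implies $b^Tu\le D+o(1)$. Consequently
$$\min_{c\ge0}|b-cu|^2=|b|^2-(b^Tu)_+^2\ge\beta_0^2-D^2-o(1),$$
uniformly on the cell. Lemma 2 therefore applies with any $0<\rho<\sqrt{\beta_0^2-D^2}$. It bounds the rate of $N_m(s)$ by $\frac12\ln\big(1+s^2/(\beta_0^2-D^2)\big)$. This equals $\mathcal E(a_0,\beta_0,s)$, since $q=s$. ∎

For $\mathcal K=\{(a,\beta)\}$ with $a\le0$, Theorem 3 is the formula in the abstract. The next result treats the case where only bounds on the rate are known.

**Corollary 1.** *In the setting of Theorem 3, fix $0<\eta\le R$ and let*
$$\mathcal K=\{(a,\beta):\beta\ge0,\ a+\beta\ge\eta,\ |a|+\beta\le R\}.$$

*(i) For fixed $\bar w\in(0,\eta)$, $\ \Gamma_m=(1-\bar w^2/\eta^2)^{-m/2+o(m)}$.*

*(ii) For a sequence $\bar w_m\in(0,\eta)$, the gain $\Gamma_m$ is bounded by a polynomial in $m$ if and only if $\bar w_m=O(\eta\sqrt{\ln m/m})$.*

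**Proof.** (i) If $a\le0$, then
$$\beta^2-D^2=(\beta+a-\bar w)(\beta-a+\bar w)\ge\eta^2-\bar w^2.$$
If $0<a<\bar w$, then $D/\beta\le(\bar w-a)/(\eta-a)\le\bar w/\eta$. If $a\ge\bar w$, then $\mathcal E=0$. So the maximum of $\mathcal E$ is attained at $(0,\eta)$.

(ii) For necessity, use (13) with $\delta=\bar w_m/2$, and (24) at $(0,\eta)$ with $s=\bar w_m/2$. This gives
$$\Gamma_m+1\ge\frac{\bar w_m}{24R\,\sigma_{m-1}(\bar w_m/(2\eta))}.$$
By (3), the right-hand side is not polynomially bounded if $m\bar w_m^2/\ln m$ is unbounded.

For sufficiency, $\Gamma_m$ is nondecreasing in $\bar w$, so we may take $\bar w_m=C\eta\sqrt{\ln m/m}$ with $m$ large. Put $\delta=\bar w_m/4$, $s=2\bar w_m$ and $t=2s/(\eta-s)<1$. Let $\pi$ satisfy (7), and draw $\psi,\psi'$ independently from it.

Evaluating both at a maximizer of $\psi$ shows that $\|\psi-\psi'\|\ge\eta-s$ with probability at least $1-\gamma$. For such a pair, the affine function $\psi-\psi'$ exceeds $2s$ in magnitude on a fraction at least $\sigma_m(t)$ of the unit sphere. At each fixed $u$, however, (7) shows that this happens with probability at most $2\gamma$. Thus $(1-\gamma)\sigma_m(t)\le2\gamma$, and
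$$N_m(s)\le1+2/\sigma_m(t).$$
This is polynomial in $m$ by (3), and so is the upper bound in (13). ∎

## 5. Examples

**Example 1 (thrust against a load).** Let $a=-1$, $\beta=2$ and $\bar w=1/2$, with inputs in the unit ball. Theorem 3 gives $\Gamma_m=(8/7)^{m/2+o(m)}$, a factor of about $1.07$ per input. A fixed list containing a safe input for every direction of $b$ needs at least $1/\sigma_m(3/4)=(16/7)^{m/2+o(m)}$ entries, a factor of about $1.51$ per input. In general, for $a<0$, identification replaces $(|a|+\bar w)^2$ by $\bar w^2$ in the numerator of (15).

**Example 2 (known input direction).** If all affine models in $\Psi$ share the direction of $b$, one input maximizes them all. Then $N(s)=1$ for $s<\eta$ by (6). The exponential cost therefore does not arise from drift uncertainty alone, which is the uncertainty considered by Shen et al. (2024).

**Example 3 (shape of the input set).** Keep $R$, $\eta$ and $\bar w$ fixed, and let the rates be affine. If $U$ is the $\ell_1$ ball, its vertices give $N(s)\le2m$ by (6). Hence $\Gamma=O(m^2)$ by (13).

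Now let $U=[-1,1]^m$ and $\Psi=\{u\mapsto\eta\,\xi^Tu/m:\xi\in\{\pm1\}^m\}$. This describes $m$ equal actuators of unknown sign. With $\pi$ uniform and $r=0$, Hoeffding's inequality gives
$$N(s)\ge\tfrac12e^{ms^2/(2\eta^2)}.$$
So independent actuator limits also force an exponential margin.

## 6. Conclusion

Under bounded disturbances and sensor errors, the margin that adaptation requires is governed by the falsification number of the model class, in the sense of (13). For control-affine plants with inputs in a Euclidean ball and unknown input direction, its exponential rate in the number of inputs is given exactly by (15). A safety-triggered identifier attains this rate as its tolerance tends to zero.

The results are limited to barriers of relative degree one, and the upper bounds need a sufficiently accurate sensor when the barrier rate varies. The identifier stores a net of the model class and is not computationally efficient. The exact exponent for box constraints with an adverse drift remains open.
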